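# Selective Attention and the Simplicity of Persistent Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** How elaborate can a false theory be and still survive, when the theory decides what its holder notices? I study this question in Schwartzstein's model of selective attention, with any number of variables and with the agent he calls sophisticated: one who knows how the variables are distributed and allows for those he did not record. Whatever this agent attends to, a theory built on those variables fits his records perfectly. Yet, barring exact coincidences, he cannot keep a theory that is more complex than the truth. Under every prior, the variables he keeps choosing to notice distinguish no more cases than the true causes do. In generic environments I characterize exactly which patterns of attention can persist. With binary variables and $s$ causes, noticing any $s+1$ variables, relevant or not, leads the agent to all the causes, while noticing $s$ need not. In the original two-variable model, a false stereotype can survive if and only if a rank condition holds. I also derive the limit law of the time at which the agent turns to a cause he has never recorded.

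## 1. Introduction

People who overlook the cause of something are rarely short of explanations. A manager who does not notice which shifts are understaffed may explain mistakes by his workers' age, or by age and schooling, or by age, schooling and home town. With suitable numbers, each of these accounts matches everything that it leads him to record. Is there any limit to how far this can go?

Schwartzstein (2014) supplies a natural setting for the question. His agent records a variable only if he thinks it sufficiently likely to matter. The agent is naive about the gaps in his memory, and if he starts out ignoring a cause he ignores it forever. Schwartzstein also writes down the likelihood of a sophisticated agent, who averages over the values he failed to record. He remarks that such an agent might sense a hidden variable, but does not pursue the case.

I show that for the sophisticated agent there is a sharp limit: *an error can persist only if it is no more complex than the truth.* An agent with a more elaborate theory abandons it, although nothing he records contradicts it and he never deliberately experiments.

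To see why, adapt Schwartzstein's example of a student who predicts whether people will be friendly. Everyone is friendly with probability .9 at play and .1 at work. The student records occupation but not the situation. He does know, as a general fact, where he tends to run into each kind of person.

| Occupation | Share of encounters at play | Frequency of friendliness |
|---|---|---|
| Professor | .2 | .26 |
| Staff | .5 | .50 |
| Classmate | .7 | .66 |

Suppose first that he meets only professors and staff. The theory that occupation matters fits two frequencies with two parameters, and so does the theory that the situation matters. A student who strongly favors the first can keep it for life.

Now add the classmates. The occupation theory fits three frequencies with three parameters. The situation theory predicts that the three frequencies, plotted against the shares, lie on a line. They do, with ever greater precision, and the odds in favor of the situation theory grow roughly like the square root of the sample size. However skeptical or busy the student is, he eventually starts to notice the situation.

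Section 2 sets up the model with many variables. Section 3 contains the main results. I first bound the posterior odds of false models under an arbitrary rule for allocating attention (Proposition 1). This yields the limit on complexity (Proposition 2). I then characterize the patterns of attention that can persist, for every distribution of the variables when none is automatically noticed (Proposition 3), and for generic distributions when some are (Proposition 4). Section 4 applies the results to stereotypes, giving the rank condition (Proposition 5) and the time to discovery (Proposition 6). Section 5 shows that the agent needs some knowledge of how the variables are distributed, but that this knowledge need not be exact (Propositions 7 and 8).

The results contrast with work that ties persistence to self-confirmation (Fudenberg and Levine 1993). With finite parameter sets, Ba (2022) shows that a model can survive Bayes factor comparison with every rival exactly when it has a suitably absorbing self-confirming equilibrium. Slivkins, Xu and Zuo (2025) show that greedy learning over a finite class can fail exactly when a wrong model fits the data its own policy generates. Here every pattern of attention is self-confirming, and persistence depends on dimension as well as fit. Gagnon-Bartsch, Rabin and Schwartzstein (2018) study when the data a person deems relevant reveal his mistake, and explain why overly coarse categorizations persist more readily than overly fine ones. My bound applies even when the false theory and the truth have no variable in common.

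Two ingredients are well known. The first is that Bayes factors penalize effective dimension (Schwarz 1978; Geiger, Heckerman and Meek 1996). Griffiths and Tenenbaum (2007) connect Bayesian model comparison to discovery through coincidences, and Jin (2026) shows that Bayesian agents converge to the simplest narratives, as measured by a learning coefficient. The second is that hidden causes impose linear restrictions. Janzing et al. (2011) use the collinearity in my example to detect a binary hidden cause. Pfister and Peters (2022) identify sparse causes from instruments, and my Assumption 2 and Lemma 4 are counterparts of their conditions. The number $s+1$ is familiar from sparse recovery (Baron et al. 2009). My contribution is to determine what these forces imply when beliefs decide which variables are recorded.

## 2. Setup and Self-Confirming Benchmark

**2.1. Setup.** An agent forecasts $y\in\{0,1\}$ from finitely many variables $z=(z_i)_{i\in I}$. Each $z_i$ takes values in a finite set $Z_i$ with at least two elements. For $A\subseteq I$, let $Z_A=\prod_{i\in A}Z_i$. I call $|Z_A|$, the number of cases that $A$ distinguishes, the *complexity* of $A$, with $|Z_\emptyset|=1$. Let $F_A$ be the space of real functions of $z$ that depend only on $z_A$, and let $\Theta_A$ be the cube of such functions with values in $[0,1]$.

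Each period, $z$ is drawn independently from a strictly positive distribution $g$, which the agent knows. Then $y=1$ with probability $\theta_0(z)\in(0,1)$. The unknown function $\theta_0$ belongs to $\Theta_S$, where $S\ne\emptyset$ is the set of *causes*.

A *model* is a set $M\subseteq I$ of variables held to be important. The agent gives it prior probability $\pi_M$, and conditional on it he has a density $\psi_M$ on $\Theta_M$.

**Assumption 1.** Every $\pi_M$ is positive, and every $\psi_M$ is continuous and positive on the closed cube $\Theta_M$.

In period $t$ the agent attends to a set $A_t$ and records only $(y,z_{A_t})$. A set $X$ of *salient* variables, possibly empty, is always recorded. An *attention rule* selects $A_t\supseteq X$ before the draw, using past records and possibly independent randomization. Unless I say otherwise, the rule is

$$A_t=X\cup\Big\{i:\sum_{M\ni i}\pi^t_M>b\Big\},\tag{1}$$

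where $\pi^t_M$ is the posterior probability of $M$ and $b\in(0,1)$ measures how busy the agent is.

The agent is sophisticated. Write $G_Af=E_g[f\mid z_A]$. A record with $z_A=a$ has likelihood $G_A\theta(a)$ if $y=1$ and $1-G_A\theta(a)$ if $y=0$. With $L_t(\theta)$ the product of these terms over periods before $t$,

$$\pi^t_M\propto\pi_M\,m_t(M),\qquad m_t(M)=\int_{\Theta_M}L_t(\theta)\psi_M(\theta)\,d\theta .$$

His forecast is the posterior mean of $G_{A_t}\theta$. With two variables, one of them salient, this is Schwartzstein's model with his sophisticated likelihood (6S). References to his numbered statements are to the working paper version.

**2.2. What a model can explain.** The following is immediate from the definitions.

**Observation 1.** *While the agent attends to $A$, his records have exactly the distribution predicted by model $A$ with parameter $G_A\theta_0$.*

Fit alone therefore never refutes the theory that the attended variables are the ones that matter. To compare models that fit, define

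$$V_A(M)=G_AF_M\subseteq F_A .$$

This is the space of patterns that model $M$ can produce in records of $A$. Its dimension is the rank of the table of joint probabilities of $z_A$ and $z_M$, and so is at most $\min(|Z_A|,|Z_M|)$.

For a family $\mathcal A$ of sets containing $X$, write $G_{\mathcal A}f=(G_Af)_{A\in\mathcal A}$.

**Assumption 2 (no coincidences).** For every such $\mathcal A$ and every $M$, if $G_{\mathcal A}\theta_0\in G_{\mathcal A}F_M$, then $G_{\mathcal A}F_S\subseteq G_{\mathcal A}F_M$.

In words, a model that can mimic the true success probabilities could also have mimicked any others with the same causes. For each $g$, this excludes only finitely many proper linear subspaces of $F_S$, and these do not depend on the prior or on $b$. Taking $\mathcal A=\{I\}$ shows that $\theta_0$ depends on every variable in $S$.

**Definition 1.** A set $A\supseteq X$ *recurs* if $A_t=A$ infinitely often. It is *transient* if, for every prior and every $b$, it almost surely does not recur. It is *sustainable* if, for every $b$, all densities $\psi_M$ and every $\epsilon>0$, there are prior probabilities $\pi_M$ under which $P(A_t=A\text{ for all }t)\ge1-\epsilon$.

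**Definition 2.** The agent *learns the truth* if $\pi^t_S\to1$, $A_t=X\cup S$ for all large $t$, and his forecasts converge to $\theta_0$.

## 3. Persistent Errors

**3.1. Long-run beliefs.** Let $n_A(t)$ be the number of periods before $t$ in which the agent attended to exactly $A$. Proofs not given in the text are in Appendix B.

**Proposition 1.** *Under any attention rule, there is almost surely a finite $C$ such that*

$$\frac{m_t(M)}{m_t(S)}\le\frac{C\,(\log n_A(t))^C}{\sqrt{n_A(t)}}$$

*whenever $V_A(M)\ne V_A(S)$ and $n_A(t)\ge C$. In particular, if $A$ recurs, then $\pi_M^t\to0$ for every $M$ with $V_A(M)\neq V_A(S)$.*

A model can fail in two ways. If $V_A(M)$ does not contain $V_A(S)$, it does not fit. If $V_A(M)$ strictly contains $V_A(S)$, it fits but must treat a regularity in the records as an accident.

The difficulty in the proof is that attention need not settle, and different sets may be visited at very different rates. Sampling noise from frequently visited sets could then swamp the evidence from rarely visited ones. The proposition says that it does not: the bound involves only $n_A(t)$, however small this is relative to $t$.

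**3.2. A bound on complexity.** I now return to rule (1).

**Proposition 2.** *For every $g$, every prior and every $b$, almost surely every set $A$ that recurs satisfies $F_{A\setminus X}\subseteq V_A(S)$. Consequently*

$$|Z_{A\setminus X}|\le|Z_S| .$$

**Proof.** Let $A$ recur, put $V=V_A(S)$, and take $i\in A\setminus X$. The models containing $i$ have total posterior probability above $b$ infinitely often. By Proposition 1, one of them, say $M$, has $V_A(M)=V$.

Let $\phi$ be a function of $z_i$ and let $f\in F_M$. Since $i\in A$, we have $\phi\,G_Af=G_A(\phi f)$. Since $i\in M$, we have $\phi f\in F_M$. So $V$ is closed under multiplication by functions of $z_i$.

This holds for each $i\in A\setminus X$, and $V$ contains the constants. Hence $V$ contains all products of such functions, and these span $F_{A\setminus X}$. Finally, $\dim V\le|Z_S|$. ∎

The bound does not depend on how many variables are available or on how well they predict. Suppose there is one binary cause, and there are a hundred binary proxies that together forecast $y$ almost as well as the cause does. The agent cannot go on choosing to attend to even two of them at once.

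When nothing is salient, the condition in Proposition 2 is also sufficient.

**Proposition 3.** *Suppose $X=\emptyset$. For every $g$, a set $A$ is sustainable if the table of joint probabilities of $z_A$ and $z_S$ has rank $|Z_A|$, and is transient otherwise.*

There is no middle case. Either a confident enough agent keeps $A$ forever with probability close to one, or every agent gives it up.

**3.3. Generic environments.** For most $g$ the characterization reduces to counting, and it extends to any salient set.

**Proposition 4.** *For all $g$ outside a closed set of Lebesgue measure zero, the following hold.*

1. *A set $A\supseteq X$ is sustainable if $|Z_A|\le|Z_S|$ or $A=X\cup S$. Every other such set is transient.*
2. *Under any attention rule, $\pi^t_S\to1$ almost surely on the event that some $A$ with $|Z_A|>|Z_S|$ recurs.*
3. *If $|Z_X|>|Z_S|$, then for every prior and every $b$ the agent almost surely learns the truth.*

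Suppose all variables are binary and there are $s$ causes. Then any $s+1$ salient variables lead the agent to all of the causes, however many candidates there are. With $s$ salient variables, he may never look at anything else.

This has an implication for debiasing. An adviser does not need to know what the agent is missing, or to make him try the candidates in turn. It is enough to make him notice sufficiently many things, all of which may be irrelevant. They must be statistically related to the causes in a nondegenerate way, which is what the restriction on $g$ ensures.

## 4. Stereotypes

**4.1. When can a false stereotype survive?** Consider the two-variable model. Group membership $z_1$ is salient, and the situation $z_2$ is the only cause, so $X=\{1\}$ and $S=\{2\}$. Let $\Gamma$ be the $|Z_1|\times|Z_2|$ matrix with entries $g(z_2\mid z_1)$, and let $p=\Gamma\theta_0$ be the vector of group success rates. Suppose $p$ is not constant. This is Schwartzstein's Assumption 2, and it implies mine.

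**Proposition 5.** *If $\operatorname{rank}\Gamma=|Z_1|$, then attending only to group membership is sustainable. If $\operatorname{rank}\Gamma<|Z_1|$, then for every prior and every $b$ the agent almost surely learns the truth.*

By Schwartzstein's Proposition 2, a sufficiently skeptical or busy naive agent ignores the situation forever, whatever $\Gamma$ is. Proposition 5 says exactly when sophistication removes this possibility. With two groups it never does. With more groups than situations it always does.

The signal that frees the agent is not unexplained variation within groups. As long as he records only $z_1$, the Bayes factor for "both variables matter" against "only the group matters" is bounded (Lemma 3). What frees him is a restriction across groups.

**4.2. Time to discovery.** Suppose $\Gamma$ has full column rank and $\Delta=|Z_1|-|Z_2|\ge1$. Let the agent regard the two variables as important independently, with prior probabilities $\pi_1$ and $\pi_2$. He attends to the situation when the Bayes factor in its favor exceeds

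$$R=\frac{b}{1-b}\cdot\frac{1-\pi_2}{\pi_2}.$$

Let $T_{\rm first}$ be the first period in which he attends to it, and $T_{\rm last}$ the last period in which he does not.

Three objects describe these times. First, let $\Omega$ be the diagonal matrix with entries $g(z_1=x)/[p_x(1-p_x)]$, and put

$$\kappa=\frac{1-\pi_1}{\pi_1}\cdot\frac{\psi_{\{2\}}(\theta_0)}{\psi_{\{1\}}(p)}\cdot(2\pi)^{-\Delta/2}\sqrt{\frac{\det\Omega}{\det\Gamma'\Omega\Gamma}} .$$

Second, for a standard Brownian motion $B$ in $\mathbb R^\Delta$, put

$$\tau(a)=\inf\Big\{s>0:\ \frac\Delta2\log s-\frac{|B_s|^2}{2s}>a\Big\}.$$

Third, let $Y_n$ be a random walk from zero, independent of $B$, with steps distributed as $\log[P(y\mid z_2)/P(y\mid z_1)]$. Its drift $d>0$ is the relative entropy that Schwartzstein uses to measure the speed of learning. Put $Y^*=-\min_{n\ge0}Y_n$.

**Proposition 6.** *Fix $\pi_1$ and the densities $\psi_M$. As $R\to\infty$,*

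$$(\kappa/R)^{2/\Delta}\,(T_{\rm first},T_{\rm last})\ \longrightarrow\ (\tau(0),\tau(Y^*))\quad\text{in distribution}.$$

*Moreover, the agent's belief about $\theta$ at the start of period $T_{\rm first}$, conditional on the situation being important, converges in probability to a point mass at $\theta_0$.*

The exponent depends only on $\Delta$, the number of overidentifying restrictions. In effect the agent uses group membership as an instrument for a variable he has not recorded, and $|B_s|^2/s$ is the limit of Sargan's (1958) test statistic. Brownian boundary crossings of this type for mixture likelihood ratios go back to Robbins and Siegmund (1970).

The last statement marks a second difference from the naive agent, who must learn the effect of a variable from scratch once he starts to record it. The sophisticated agent has already estimated that effect by the time he first looks.

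*Example continued.* With three equally common occupations, uniform densities and $\pi_1=1/2$, we have $\Delta=1$ and $\kappa\approx.77$. For large $R$, the student first notices the situation after about $1.7R^2\tau(0)$ encounters. With six occupations, the wait would grow only like $\sqrt R$.

## 5. Basic Extensions

**5.1. No knowledge of the environment.** Schwartzstein notes that knowledge of $g$ is inessential for his naive agent. Here it is essential.

**Proposition 7.** *Suppose the agent's prior over $g$ has a positive density and is independent of $(M,\theta)$, and that he learns about $g$ only from his records. Then for almost every $(g,\theta_0)$, every $A\supseteq X$ that omits a cause is sustainable.*

If the student has no idea where he meets each occupation, the situation theory places no equality restriction on the three frequencies.

**5.2. Approximate knowledge.** Discovery does not, however, require exact knowledge of $g$ or exactly zero effects. Regard the baseline prior as a distribution $Q$ over triples $(M,\theta,g')$, with $\theta\in\Theta_I$ and $g'=g$. Let $Q_k$ be any priors over such triples, with $g'$ strictly positive, that converge weakly to $Q$. Under $Q_k$ the agent may be unsure of $g'$, and variables outside $M$ may have small effects.

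**Proposition 8.** *Let $g$ be as in Proposition 4 and let $|Z_X|>|Z_S|$. For a Bayesian agent with prior $Q_k$ who follows (1),*

$$Q_k\big(A_t=X\cup S\text{ for all large }t\ \big|\ M=S\big)\to1\quad\text{as }k\to\infty .$$

## 6. Conclusion

Selective attention can protect a false theory from contradiction, but not from a simpler explanation of the same records. For an agent who allows for what he missed and knows how features of his environment go together, the errors that last are no more complex than the truth.

Two limits should be kept in mind. The evidence against an elaborate theory accumulates only at a polynomial rate, so a confident agent may hold one for a long time. And with several variables, some of them salient, and a nongeneric $g$, I have established the bound of Proposition 2 but not a complete classification.

## Appendix A. Useful Lemmas

**A.1. Likelihood bounds.** I use a standard construction from bandit theory (Lattimore and Szepesvári 2020). For each $A\supseteq X$, independently draw an infinite i.i.d. sequence of records $(y,z_A)$. Each time the agent attends to $A$, give him the next unused record of that sequence. Under any attention rule, this generates the correct distribution of histories.

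Below, $c>0$ and $C<\infty$ may change from line to line. They may depend on the environment, the densities and the realized sequences, but not on the numbers $n_A$ of records used. I write $\|\cdot\|$ for the maximum norm, $N_A=n_A+3$, and $\lambda(N)=\log\log N$.

A *cell* is a pair $\alpha=(A,a)$ with $a\in Z_A$. Among the first $n_A$ records of $A$, suppose $n_\alpha$ have $z_A=a$, and $s_\alpha$ of these have $y=1$. Put $u^0_\alpha=G_A\theta_0(a)$ and $\xi_\alpha=s_\alpha-n_\alpha u^0_\alpha$. By the strong law and the law of the iterated logarithm, almost surely

$$cN_A-C\le n_\alpha\le N_A,\qquad|\xi_\alpha|\le C\sqrt{N_A\lambda(N_A)}\tag{2}$$

for all $n_A$. I work on this event. The log likelihood ratio of a cell is

$$\ell_\alpha(v)=s_\alpha\log\frac v{u^0_\alpha}+(n_\alpha-s_\alpha)\log\frac{1-v}{1-u^0_\alpha},\qquad\text{with}\quad \ell'_\alpha(v)=\frac{\xi_\alpha-n_\alpha(v-u_\alpha^0)}{v(1-v)}.\tag{3}$$

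Let $\ell_A(\theta)=\sum_a\ell_{(A,a)}(G_A\theta(a))$.

**Lemma 1.** *For all $\theta\in\Theta_I$,*
$$\ell_A(\theta)\le C\lambda(N_A)-cN_A\|G_A(\theta-\theta_0)\|^2 .$$
*For all $\theta$ in a fixed neighborhood of $\theta_0$,*
$$\ell_A(\theta)\ge-C\lambda(N_A)-CN_A\|G_A(\theta-\theta_0)\|^2 .$$

**Proof.** We have $-\ell''_\alpha\ge n_\alpha$ on $(0,1)$ and $-\ell_\alpha''\le Cn_\alpha$ near $u^0_\alpha$. Expand around $u_\alpha^0$ with $h=v-u^0_\alpha$. By (2), the linear term is at most $C\sqrt{N_A\lambda(N_A)}\,|h|$ in absolute value. For any $\epsilon>0$, this is at most $\epsilon N_Ah^2+C_\epsilon\lambda(N_A)$. Take $\epsilon$ small, bound $n_\alpha$ by (2), and sum over cells. ∎

The next lemma shows that a posterior on a subspace concentrates at a rate set by the smallest sample, however large the others are.

**Lemma 2.** *Fix a family $\mathcal A$ and a linear space $U$ of vectors indexed by its cells, with $u^0\in U$. Let $\nu$ be the probability measure on $\{u\in U:0<u_\alpha<1\text{ for all }\alpha\}$ with density proportional to $\exp\sum_\alpha\ell_\alpha(u_\alpha)$. If $\min_{A\in\mathcal A}N_A\ge N\ge C$ and $\rho\ge C\sqrt{\lambda(N)/N}$, then*
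$$\nu(\|u-u^0\|>\rho)\le Ce^{-cN\rho^2}.$$

**Proof.** The intersection of $U$ with a closed orthant is a polyhedral cone, and so has finitely many nonzero generators. Let $\mathcal W$ collect these over all orthants, and put $\gamma=1/(2\sum_{w\in\mathcal W}\|w\|)$.

Write $u-u^0$ as a nonnegative combination of generators from its own orthant. If $\|u-u^0\|>\rho$, some coefficient is at least $2\gamma\rho$. There is no cancellation within an orthant, so $u$ belongs to one of the sets

$$\mathcal E_w=\{u:\ (u_\alpha-u_\alpha^0)/w_\alpha\ge2\gamma\rho\ \text{ whenever }w_\alpha\ne0\},\qquad w\in\mathcal W .$$

Move a point of $\mathcal E_w$ by $-\gamma\rho w$. Each coordinate that changes moves toward $u^0_\alpha$ and stays at least $\gamma\rho|w_\alpha|$ away from it. In particular, the point remains in the domain of $\nu$.

By (2) and the hypotheses, $n_\alpha\ge cN$ and $|\xi_\alpha|/n_\alpha\le\gamma\rho|w_\alpha|/2$ for these coordinates. Here I use that $\lambda(N)/N$ is eventually decreasing. By (3), each such $\ell_\alpha$ rises by at least $n_\alpha(\gamma\rho w_\alpha)^2/2\ge cN\rho^2$. Translation preserves Lebesgue measure on $U$, so $\nu(\mathcal E_w)\le e^{-cN\rho^2}$. Sum over $w$. ∎

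**A.2. Linear algebra.**

**Lemma 3.** *Suppose the agent always attends to $A$. If $B\subseteq A$ and $V_A(M)=F_B$, then $m_t(M)\le Cm_t(B)$ for all $t$.*

**Proof.** The likelihood depends on $\theta$ only through $G_A\theta$, and $G_A$ is the identity on $F_B$. The map $G_A:F_M\to F_B$ is onto and sends $\Theta_M$ into $\Theta_B$. Slices of a cube have bounded volume, so the image of $\psi_M$ has a bounded density on $\Theta_B$. That density is at most $C\psi_B$. ∎

**Lemma 4.** *For all $g$ outside a closed null set and all $A$, $\dim V_A(S)=\min(|Z_A|,|Z_S|)$. If in addition $|Z_A|>|Z_S|$, then $V_A(M)\ne V_A(S)$ for every $M\ne S$.*

**Proof.** For a list of functions $f$, the dimension of the span of the $G_Af$ is the rank of the matrix with entries $\sum_{z:z_A=a}g(z)f(z)$. Its minors are homogeneous polynomials in $g$. A lower bound on the rank therefore holds outside a closed null set as soon as it holds for one array $g$, which need not be positive or normalized. For each $a\in Z_A$ I choose a point $z(a)$ with $z(a)_A=a$, and let $g$ be the indicator of these points. The matrix becomes $(f(z(a)))$.

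Group the rows by $a_{A\cap S}$. Each group has $|Z_{A\setminus S}|$ rows, and $z(a)_{S\setminus A}$ can be chosen freely. Thus $a\mapsto z(a)_S$ can be made injective if $|Z_A|\le|Z_S|$, and surjective otherwise. Listing the indicators of the values of $z_S$ proves the first claim.

Now let $|Z_A|>|Z_S|$ and $j\notin S$. Take two rows $a\ne a'$ in one group, differing in coordinate $j$ if $j\in A$. Arrange that $z(a)_S=z(a')_S$ and $z(a)_j\ne z(a')_j$. Since $|Z_{A\setminus S}|>|Z_{S\setminus A}|$, enough rows remain to keep the map surjective. Adding the indicator of $z_j=z(a)_j$ to the list then raises the rank to $|Z_S|+1$.

So, generically, $V_A(\{j\})\not\subseteq V_A(S)$ for every $j\notin S$. Then $V_A(M)=V_A(S)$ forces $M\subseteq S$, and comparing dimensions gives $M=S$. ∎

## Appendix B. Proofs

### B.1. Proofs of results from Section 3

**Proof of Proposition 1.** I prove the bound simultaneously for all vectors of counts. List the sets containing $X$ as $A^1,\dots,A^P$, so that $N_j=N_{A^j}$ is nonincreasing, and put $N_{P+1}=1$. There are finitely many orderings, so constants may depend on the ordering. Write

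$$G_j=G_{A^j},\qquad H_j=(G_1,\dots,G_j),\qquad H_0=0,\qquad r_j(M)=\dim H_jF_M .$$

Fix $A$ and $M$ with $V_A(M)\ne V_A(S)$. Let $k$ be the first index with $H_kF_M\ne H_kF_S$. It comes no later than the index of $A$, so $N:=N_k\ge N_A$, and we may assume that $N$ is large. Let $J\ge k$ be the first index with $H_JF_S\not\subseteq H_JF_M$, and let $J=P+1$ if there is none.

*Step 1: separating the sets on which the two models agree.* Let $U=H_{k-1}F_M=H_{k-1}F_S$ and $u^0=H_{k-1}\theta_0$. Let $\nu$ be the measure of Lemma 2 for $A^1,\dots,A^{k-1}$. If $k=1$, it is a point mass.

For $M'\in\{M,S\}$, let $E_j$ be a complement of $F_{M'}\cap\ker H_j$ in $F_{M'}\cap\ker H_{j-1}$, and let $E_{P+1}=F_{M'}\cap\ker H_P$. For $j\le P$, the space $E_j$ has dimension $r_j(M')-r_{j-1}(M')$, and $G_j$ is injective on $E_j$ and zero on all later spaces. Also, $H_{k-1}$ maps $E_1\oplus\dots\oplus E_{k-1}$ isomorphically onto $U$.

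Hence $\theta\in F_{M'}$ has linear coordinates $(u,w_k,\dots,w_{P+1})$, with $u=H_{k-1}\theta$ and $w_j\in E_j$. For $j\ge k$, $G_j\theta$ depends only on $u,w_k,\dots,w_j$. The Jacobians are constant and the prior densities are bounded above and below, so

$$\frac{m_t(M)}{m_t(S)}\le C\,\frac{\int \Phi_M\,d\nu}{\int \Phi_S\,d\nu},\qquad \Phi_{M'}(u)=\int\mathbf 1\{\theta\in\Theta_{M'}\}\exp\Big(\sum_{j=k}^P\ell_{A^j}(\theta)\Big)dw .\tag{4}$$

Put

$$q(\theta)=\sum_{j=k}^PN_j\|G_j(\theta-\theta_0)\|^2,\qquad D(M')=\prod_{j=k}^PN_j^{-[r_j(M')-r_{j-1}(M')]/2}.$$

*Step 2: the numerator.* By Lemma 1, the exponential in $\Phi_M$ is at most $(\log N)^Ce^{-cq(\theta)}$. Integrate over $w_{P+1}$, which is bounded on $\Theta_M$, and then over $w_P,\dots,w_k$ in that order. Since $G_j$ is injective on $E_j$, the integral over $w_j$ is at most $CN_j^{-(\dim E_j)/2}$, whatever the earlier coordinates are. Thus, for all $u$,

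$$\Phi_M(u)\le C(\log N)^CD(M).\tag{5}$$

Suppose $J\le P$. By Assumption 2, $H_J\theta_0\notin H_JF_M$. So there is $\eta>0$ with $\|H_J(\theta-\theta_0)\|>\eta$ for all $\theta\in F_M$. If $\|u-u^0\|\le\eta$, the discrepancy must occur at an index between $k$ and $J$, and so $q(\theta)\ge\eta^2N_J$. For such $u$, writing $e^{-cq}=e^{-cq/2}e^{-cq/2}$ improves (5) by a factor $e^{-cN_J}$. By Lemma 2, the remaining $u$ have measure at most $Ce^{-cN}\le Ce^{-cN_J}$. Therefore

$$\int \Phi_M\,d\nu\le C(\log N)^CD(M)\,e^{-cN_J}.\tag{6}$$

If $J=P+1$, then (6) follows directly from (5).

*Step 3: the denominator.* By Lemma 2, $\nu(\|u-u^0\|\le\rho)\ge1/2$ for $\rho=C\sqrt{\lambda(N)/N}$. Let $(u^0,w^0)$ be the coordinates of $\theta_0$ in $F_S$. For $u$ within $\rho$ of $u^0$, restrict the integral defining $\Phi_S$ to

$$\|w_j-w_j^0\|\le\epsilon N_j^{-1/2},\qquad k\le j\le P+1 .$$

This region has volume at least $cD(S)$. For small fixed $\epsilon$ and large $N$, it lies inside $\Theta_S$ and inside the neighborhood of Lemma 1. Because the $N_j$ are nonincreasing, on this region $\|G_j(\theta-\theta_0)\|\le C(\rho+N_j^{-1/2})$ for $j\ge k$. So $q(\theta)\le C\lambda(N)$, and Lemma 1 gives

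$$\int \Phi_S\,d\nu\ge c(\log N)^{-C}D(S).\tag{7}$$

*Step 4: counting dimensions.* Let $\delta_j=r_j(M)-r_j(S)$. Then $\delta_{k-1}=0$, and $\delta_j\ge-|Z_S|$ for all $j$. For $k\le j<J$, the space $H_jF_S$ is contained in $H_jF_M$. The two differ because their projections on the first $k$ blocks differ, so $\delta_j\ge1$. Consequently

$$\frac{D(M)}{D(S)}=\prod_{j=k}^P\Big(\frac{N_j}{N_{j+1}}\Big)^{-\delta_j/2}\le\Big(\frac N{N_J}\Big)^{-1/2}N_J^{|Z_S|/2}.$$

Combine this with (4), (6) and (7). The factor $e^{-cN_J}$ absorbs the powers of $N_J$, leaving $C(\log N)^CN^{-1/2}$. This expression is eventually decreasing in $N$, and $N\ge n_A$. ∎

**Lemma 5.** *Let $A\supseteq X$. If $V_A(S)=F_B$ for some $B$ with $A\setminus X\subseteq B\subseteq A$, then $A$ is sustainable.*

**Proof.** Suppose the agent is made to attend to $A$ in every period. If $V_A(M)=F_B$, then $m_t(M)/m_t(B)$ is bounded by Lemma 3. This case includes $M=S$. For every other $M$, $m_t(M)/m_t(S)\to0$ by Proposition 1. Hence

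$$K=\sup_t\max_M\frac{m_t(M)}{m_t(B)}$$

is almost surely finite, and it does not depend on the weights $\pi_M$.

For all $t$, we have $1-\pi^t_B\le K(1-\pi_B)/\pi_B$. When the right side is below $\min(b,1-b)$, rule (1) itself selects $X\cup B=A$ in every period. The probability of this event tends to one as $\pi_B\to1$. ∎

**Proof of Proposition 3.** The rank equals $|Z_A|$ exactly when $V_A(S)=F_A$. In that case, apply Lemma 5 with $B=A$. Otherwise, apply Proposition 2. ∎

**Proof of Proposition 4.** First note that, under (1), $\pi_S^t\to1$ implies that the agent learns the truth. The rule selects $X\cup S$ as soon as $\pi^t_S>\max(b,1-b)$, so all other counts are bounded. The map $G_{X\cup S}$ is the identity on $F_S$. By Lemma 1, the posterior within model $S$ then gives probability at most $Ct^Ce^{-c\eta^2t}$ to $\|\theta-\theta_0\|>\eta$. So forecasts converge to $\theta_0$.

Take $g$ as in Lemma 4. Part 2 follows from that lemma and Proposition 1. Part 3 follows because some set containing $X$ must recur.

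For Part 1, if $|Z_A|\le|Z_S|$, then $V_A(S)=F_A$ and Lemma 5 applies with $B=A$. If $A=X\cup S$, it applies with $B=S$. If any other $A$ recurred, Part 2 would give $A_t=X\cup S\ne A$ for all large $t$, a contradiction. ∎

### B.2. Proofs of results from Section 4

**Proof of Proposition 5.** I first check Assumption 2. The possible attention sets are $\{1\}$ and $I$, and $\theta_0$ is not constant because $p$ is not. The required inclusion holds if $2\in M$. It also holds if $M=\{1\}$ and $\mathcal A$ contains only $\{1\}$. In the remaining cases, $G_{\mathcal A}\theta_0\in G_{\mathcal A}F_M$ would make $p$ or $\theta_0$ constant.

The space $V_{\{1\}}(S)$ is the range of $\Gamma$. If the rank is $|Z_1|$, apply Lemma 5 with $B=\{1\}$.

If the rank is smaller, $V_{\{1\}}(S)$ is neither $F_{\{1\}}$ nor the space of constants. These are the only values that $V_{\{1\}}(M)$ takes for $M\neq S$. Also, $V_I(M)=F_M\ne F_S$ for $M\ne S$. Whichever attention set recurs, Proposition 1 gives $\pi^t_S\to1$, and the agent learns the truth as in the preceding proof. ∎

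**Proof of Proposition 6.** Call records of $\{1\}$ *coarse* and records of $I$ *fine*. Let $m_{t,n}(M)$ be the marginal likelihood of the first $t$ coarse and first $n$ fine records, and put

$$\Lambda_{t,n}=\frac{\pi_1m_{t,n}(I)+(1-\pi_1)m_{t,n}(\{2\})}{\pi_1m_{t,n}(\{1\})+(1-\pi_1)m_{t,n}(\emptyset)} .$$

This array does not depend on $R$. The agent moves from $(t,n)$ to $(t,n+1)$ if $\Lambda_{t,n}>R$, and to $(t+1,n)$ otherwise. The statements in Steps 1–3 hold almost surely.

*Step 1: coarse records.* Let $\sigma_t$ be the gradient at $p$ of the coarse log likelihood, viewed as a function of the group success rates. It is a random walk with bounded steps of mean zero and covariance $\Omega$. By Taylor's formula and the law of the iterated logarithm, the log likelihood ratio of $p+h$ to $p$ is

$$h'\sigma_t-\tfrac t2h'\Omega h+o(1),\qquad\text{uniformly for }|h|\le t^{-2/5}.$$

Outside this ball, Lemma 1 bounds it by $C\log\log t-ct^{1/5}$. Since $|\sigma_t|/t=O(\sqrt{\log\log t/t})$ and $\Gamma$ is injective, the marginal likelihoods are asymptotic to Gaussian integrals. Put $\zeta_t=\Omega^{-1/2}\sigma_t$, and let $\Pi$ project orthogonally onto the range of $\Omega^{1/2}\Gamma$. After division by the likelihood at $p$,

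$$m_{t,0}(\{1\})\sim\frac{\psi_{\{1\}}(p)\,(2\pi/t)^{|Z_1|/2}}{\sqrt{\det\Omega}}\,e^{|\zeta_t|^2/(2t)},\qquad m_{t,0}(\{2\})\sim\frac{\psi_{\{2\}}(\theta_0)\,(2\pi/t)^{|Z_2|/2}}{\sqrt{\det\Gamma'\Omega\Gamma}}\,e^{|\Pi\zeta_t|^2/(2t)}.$$

The walk $W_t=\zeta_t-\Pi\zeta_t$ lies in a space of dimension $\Delta$, where its steps have identity covariance. As $|W_t|^2/t=O(\log\log t)$, we have $m_{t,0}(\{2\})/m_{t,0}(\{1\})\to\infty$. Also, $m_{t,0}(I)\le Cm_{t,0}(\{1\})$ by Lemma 3, and $m_{t,0}(\emptyset)/m_{t,0}(\{1\})\to0$ by Lemma 1. Therefore

$$\log\Lambda_{t,0}=\log\kappa+\frac\Delta2\log t-\frac{|W_t|^2}{2t}+o(1)\ \longrightarrow\ \infty.\tag{8}$$

The same estimates show that the coarse posterior concentrates at $\theta_0$ conditional on $2\in M$, and at $p$ conditional on $2\notin M$.

*Step 2: fine records.* Construct $Y_n$ from the fine records, which are independent of the coarse ones. The ratio $\Lambda_{t,n}/\Lambda_{t,0}$ is the ratio of the expectations of the fine likelihood under the two conditional posteriors just described. So, for each fixed $n$,

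$$\log(\Lambda_{t,n}/\Lambda_{t,0})\to Y_n\quad\text{as }t\to\infty.\tag{9}$$

By the strong law, there is a neighborhood of $\theta_0$ on which, for all large $n$, the fine likelihood exceeds $e^{nd/2}$ times its maximum over $\Theta_{\{1\}}\supseteq\Theta_\emptyset$. For large $t$, the first conditional posterior gives this neighborhood probability at least $1/2$. Hence there are finite $t_0$ and $n_0$ with

$$\Lambda_{t,n}/\Lambda_{t,0}\ge\tfrac12e^{nd/2}\qquad\text{for all }t\ge t_0,\ n\ge n_0.\tag{10}$$

Together, (9) and (10) give $\inf_n\log(\Lambda_{t,n}/\Lambda_{t,0})\to-Y^*$.

*Step 3: the agent's path.* Let $T(a)=\min\{t:\log\Lambda_{t,0}>\log R+a\}$. This is finite by (8), and it tends to infinity with $R$. We have $T_{\rm first}=T(0)+1$, so the last claim of the proposition follows from Step 1.

Let $t_\infty$ be the total number of coarse records the agent uses. Fix $\eta>0$ and take $R$ large. At $t=T(Y^*+\eta)$, Step 2 gives $\Lambda_{t,n}>R$ for every $n$. So the agent never uses more coarse records than this.

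He must therefore step from $n^*$ to $n^*+1$ fine records, where $n^*$ minimizes $Y_n$. This happens at some $t\ge T(0)$ with $\Lambda_{t,n^*}>R$. By (9), $\log\Lambda_{t,0}>\log R+Y^*-\eta$ at that $t$. Thus

$$T(Y^*-\eta)\le t_\infty\le T(Y^*+\eta).\tag{11}$$

By (8) and (10), he takes no further coarse record once $n\ge C\log R$. So $T_{\rm last}=t_\infty+O(\log R)$.

*Step 4: the limit.* Put $\omega=(R/\kappa)^{2/\Delta}$. By (8) and Donsker's theorem, the process $\log\Lambda_{\lfloor\omega s\rfloor,0}-\log R$ converges in distribution to $\frac\Delta2\log s-|B_s|^2/(2s)$, uniformly on compact subsets of $(0,\infty)$. Dropping the negative term in (8) rules out the crossing of any fixed level at $s$ near zero.

Each $\tau(a)$ is finite by the law of the iterated logarithm. By Brownian scaling, it has the law of $e^{2a/\Delta}\tau(0)$. The process $\tau(\cdot)$ is thus monotone and continuous in distribution, so it is almost surely continuous at each fixed $a$. It follows that $T(a)/\omega$ converges in distribution to $\tau(a)$, jointly for finitely many $a$. Condition on $Y^*$, use (11), and let $\eta\to0$. ∎

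### B.3. Proofs of results from Section 5

**Proof of Proposition 7.** Suppose the agent is made to attend to $A$. The distribution of a record is determined by the pair $(g_A,G_A\theta)$, where $g_A$ is the marginal of $z_A$. Under model $A$, the prior distribution of this pair is equivalent to Lebesgue measure.

Under model $S$, it is absolutely continuous. Indeed, $g_A$ and the conditionals $g(\cdot\mid a)$ have a joint density. Since $S\not\subseteq A$, for almost every $\theta\in\Theta_S$ each $G_A\theta(a)$ is a nonconstant affine function of $g(\cdot\mid a)$.

The law of the sequence of records under model $S$ is therefore absolutely continuous with respect to its law under model $A$. Under the latter, the Bayes factor of any model against $A$ is a nonnegative martingale, and so is almost surely bounded. The same then holds under model $S$, and hence for almost every $(g,\theta_0)$. Conclude as in Lemma 5, with $B=A$. ∎

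**Proof of Proposition 8.** Consider the $Q$-posterior probability of $S$ computed from $(y,z_X)$ alone. Almost every $\theta\in\Theta_S$ is interior and satisfies Assumption 2. So, by Proposition 4(2), this posterior tends to one almost surely given $M=S$.

Fix $\epsilon>0$, and let $\mathcal E$ be the event that this posterior exceeds $1-\epsilon$ at date $t$. Then $Q(M\ne S,\mathcal E)\le\epsilon$, and we can choose $t$ so that $Q(M=S,\mathcal E^c)\le\epsilon$. The probability of $\mathcal E$ given $(\theta,g')$ is a polynomial in $(\theta,g')$. Both bounds therefore hold under $Q_k$, with $2\epsilon$ in place of $\epsilon$, for large $k$.

The agent always records $(y,z_X)$, so he knows at date $t$ whether $\mathcal E$ has occurred. Under $Q_k$, the process $\mathbf 1_{\mathcal E}(1-\pi^s_S)$, $s\ge t$, is thus a nonnegative martingale with mean at most $2\epsilon$. By the maximal inequality, it ever reaches $\beta=\min(b,1-b)$ with probability at most $2\epsilon/\beta$.

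If $\mathcal E$ occurs and the process stays below $\beta$, then $A_s=X\cup S$ for all $s\ge t$. So the probability that $M=S$ and attention fails to settle on $X\cup S$ is at most $2\epsilon+2\epsilon/\beta$. Since $Q_k(M=S)\to\pi_S>0$ and $\epsilon$ is arbitrary, the result follows. ∎

## References

Ba, C. (2022). Robust model misspecification and paradigm shifts. arXiv:2106.12727.

Baron, D., M. Duarte, M. Wakin, S. Sarvotham and R. Baraniuk (2009). Distributed compressive sensing. arXiv:0901.3403.

Fudenberg, D. and D. Levine (1993). Self-confirming equilibrium. *Econometrica* 61.

Gagnon-Bartsch, T., M. Rabin and J. Schwartzstein (2018). Channeled attention and stable errors. Working paper.

Geiger, D., D. Heckerman and C. Meek (1996). Asymptotic model selection for directed networks with hidden variables. *Uncertainty in Artificial Intelligence*.

Griffiths, T. and J. Tenenbaum (2007). From mere coincidences to meaningful discoveries. *Cognition* 103.

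Janzing, D., E. Sgouritsa, O. Stegle, J. Peters and B. Schölkopf (2011). Detecting low-complexity unobserved causes. *Uncertainty in Artificial Intelligence*. arXiv:1202.3737.

Jin, D. J. (2026). Singular equilibrium and selection of narratives. arXiv:2610.11615.

Lattimore, T. and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.

Pfister, N. and J. Peters (2022). Identifiability of sparse causal effects using instrumental variables. arXiv:2203.09380.

Robbins, H. and D. Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics* 41.

Sargan, J. D. (1958). The estimation of economic relationships using instrumental variables. *Econometrica* 26.

Schwartzstein, J. (2014). Selective attention and learning. *Journal of the European Economic Association* 12, 1423–1452.

Schwarz, G. (1978). Estimating the dimension of a model. *Annals of Statistics* 6.

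Slivkins, A., Y. Xu and S. Zuo (2025). Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.
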